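# Is Every Ball Covering Problem a Changepoint Pruning Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In penalized least-squares changepoint detection, functional pruning discards a candidate when its zone, an intersection of balls minus a union of balls, is empty. The balls are tied together by a recursion, so one may hope that zones are simpler than arbitrary sets of this form. We show that they are not. Given $p\ge1$ open balls and $q$ closed balls in $\mathbb R^n$, we build a penalty and a series of length $O(p+q)$ in $\mathbb R^n$ for which the uncovered set is exactly a zone. No prefix of this series has more than one optimal changepoint. When the dimension is part of the input, deciding whether a zone is nonempty is NP-complete, and deciding whether it is connected is PSPACE-hard. For rational data, the $K$ nonempty zones can be identified in time $2^K$ times a polynomial. Conversely, under the exponential time hypothesis, every deterministic polynomial-time pruning rule keeps linearly many candidates on some multivariate series of length $T$ with $K=O(\log T)$. Without any hypothesis, Lagrangian rules keep linearly many candidates on some univariate series with bounded $K$. In fixed dimension $n$, the largest number of connected components of a zone is of order $T^{\lceil n/2\rceil}$.

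**Keywords:** ball covering problem, changepoint detection, functional pruning, universality, NP-completeness, duality gap.

**MS classification:** 90C26, 52C17, 68U05, 68Q17, 62L10.

## 1 Introduction

### 1.1 Problem description

Let $\Lambda=\{B_1,\dots,B_p\}$, with $p\ge1$, be open balls of $\mathbb R^n$ with centers $c_i$ and radii $R_i>0$. Let $V=\{\mathbf B_1,\dots,\mathbf B_q\}$ be closed balls with centers $\mathbf c_j$ and radii $\mathbf R_j>0$. We write $\mathcal I=\bigcap_iB_i$ and $\mathcal U=\bigcup_j\mathbf B_j$. Runge [16] studies the emptiness of $\mathcal I\setminus\mathcal U$ because sets of this form govern the following dynamic program.

We are given a series $y_1,\dots,y_T\in\mathbb R^n$ and a penalty $\beta>0$. With the segment cost $\mathcal C(r,s)=\min_x\sum_{i=r+1}^s\|x-y_i\|^2$, the optimal penalized costs of the prefixes satisfy

$$m_0=0,\qquad m_s=\min_{0\le r<s}\{m_r+\mathcal C(r,s)+\beta\}.\tag{1.1}$$

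At time $t$, each $\tau\in\{0,\dots,t\}$ is a *candidate* for the last changepoint. Its cost and its *zone* are

$$Q_t^\tau(x)=m_\tau+\beta+\sum_{i=\tau+1}^t\|x-y_i\|^2,$$

$$Z_t^\tau=\{x\in\mathbb R^n:\ Q_t^\tau(x)<Q_t^s(x)\ \text{ for all } s\le t,\ s\ne\tau\}.$$

The candidate is *living* if its zone is nonempty, and *dead* otherwise. For $r<s$, the difference $Q_t^r-Q_t^s$ does not depend on $t$ and has leading term $(s-r)\|x\|^2$. Each later candidate therefore intersects $Z_t^\tau$ with an open ball, and each earlier one removes a closed ball. Up to degenerate balls, every zone is a set $\mathcal I\setminus\mathcal U$.

We ask the converse question: *which sets $\mathcal I\setminus\mathcal U$ are zones?* There are reasons to expect restrictions. A ball has $n+1$ parameters, but an observation provides only $n$, and the radius is then imposed by (1.1). Extra observations provide more parameters, but each of them creates a ball of its own.

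### 1.2 Proposed solution

We prove that every set $\mathcal I\setminus\mathcal U$ is a zone, in the same dimension, for a suitable penalty and a series of length $O(p+q)$ (Theorem 2.1). The series starts with a constant run and continues with one block of three observations per ball. Each block ends with a spike, just large enough to be detected when it arrives and forgotten at the next step. The partial sum of the series sets the center of the ball, and the height of the spike sets its radius. The initial run keeps all the other balls away from the zone.

No prefix of this series has more than one optimal changepoint. This is best possible, since a bounded zone is connected when no prefix has a changepoint (Proposition 3.1).

The construction controls many zones at once, which lets us bound the power of pruning methods. We call *pruning rule* a deterministic algorithm that takes a rational series and penalty, in any dimension, and returns a set containing all living candidates. We obtain the following results.

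- Exact pruning takes time $2^K$ times a polynomial, where $K$ is the number of living candidates (Theorem 3.1).
- Deciding whether a candidate is living is NP-complete when the dimension is part of the input. Under the exponential time hypothesis (ETH), each polynomial-time rule keeps $T/40$ candidates on some series with only $O(\log T)$ living ones (Theorem 4.2).
- Rules based on Lagrangian duality keep $T/40$ candidates on some univariate series that never have more than $44$ living ones, however many constraints they use (Theorem 4.1).

### 1.3 Outline

Section 2 builds the series and proves the main theorem. Section 3 treats two situations in which the problem is simpler. Section 4 contains the lower bounds for pruning rules. Appendix A deals with the connected components of a zone.

### 1.4 Motivation

A living candidate becomes the optimal last changepoint for some continuation of the data [17, Proposition 1]. The living candidates thus form the smallest set that an exact online method can keep. For univariate data, they are found by maintaining lists of intervals [9, 15]. The multivariate methods of [13, 17] use sufficient conditions for emptiness instead. Hardness of the geometric problem does not show that this compromise is necessary, because the recursion might never produce the hard configurations. Our results show that it does produce them.

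A second motivation is the sequential test of [16, Appendix A], which needs one point in each connected component of a zone. We determine how many such points may be required.

### 1.5 Bibliographical review

The covering test of [16] minimizes and maximizes a distance over polyhedra. The maximization enumerates vertices, whose number can be exponential in $n$ even for simple polyhedra. Freund and Orlin [4] proved that testing the inclusion of a polytope in a ball is hard. Petković, Pokrajac and Latecki [12] did the same for the covering of a sphere by caps. A fixed number of ball constraints can be handled in polynomial time [1]. These works concern freely chosen constraints.

On the statistical side, PELT [7] detects the emptiness of a single ball, and GeomFPOP [13] encloses zones in balls or boxes. DUST [17] evaluates a Lagrangian dual and establishes strong duality under additional assumptions. Other rules use the convex hull of the partial sums [11, 14].

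The worst-case series of [15, 17] make almost all candidates living, so that there is nothing to prune. In our examples almost all candidates are dead, and the difficulty is to find this out. Rigaill [15] bounds the number of intervals in dimension one. We know of no earlier description of the possible zones, and of no hardness result for zones generated by data.

## 2 Equivalent time series

We first remove from the costs the terms shared by all candidates. We then build a series with prescribed costs and apply it to the covering problem.

### 2.1 Reduced costs

Let $S_s=\sum_{i\le s}y_i$ and $F_s=m_s-\sum_{i\le s}\|y_i\|^2$. We define

$$\ell_s(x)=F_s+2\langle S_s,x\rangle-s\|x\|^2,\qquad \Delta(r,s)=\frac{\|S_s-S_r\|^2}{s-r}\quad(r<s).$$

**Lemma 2.1.** *For $r<s\le t$, we have:*

*(a) $Q_t^s-Q_t^r=\ell_s-\ell_r$;*

*(b) $\max_x(\ell_s-\ell_r)=F_s-F_r+\Delta(r,s)$, attained at $x=(S_s-S_r)/(s-r)$;*

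*(c) $F_s=\min_{r'<s}\{F_{r'}+\beta-\Delta(r',s)\}$, with the same minimizers as in (1.1). In particular, $\ell_s\le\ell_r+\beta$.*

*Proof.* Expand the squares and use $\mathcal C(r,s)=\sum_{i=r+1}^s\|y_i\|^2-\Delta(r,s)$. ∎

Only differences appear in this lemma. We may therefore choose freely the origin of time and the initial values of $S$ and $F$. Moreover, multiplying the data by $\omega>0$ and the penalty by $\omega^2$ replaces each cost $Q(x)$ by $\omega^2Q(x/\omega)$.

### 2.2 A series with prescribed costs

**Proposition 2.1.** *Let $\rho>0$, and let*

$$f_k(z)=\alpha_k+2\langle a_k,z\rangle-k\|z\|^2,\qquad k=1,\dots,M,$$

*with arbitrary $\alpha_k\in\mathbb R$ and $a_k\in\mathbb R^n$. There exist a penalty, a series in $\mathbb R^n$ of length $T=39M+O(\sqrt M)$, and marked candidates $\tau_1<\dots<\tau_M<T$ such that:*

*(i) each prefix has a unique optimal segmentation, with one changepoint if the prefix ends at a marked time and none otherwise;*

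*(ii) $\ell_{\tau_k}-\ell_{\tau_l}=3(f_k-f_l)$ for all $k,l$;*

*(iii) $\ell_{\tau_k}(z)<\ell_s(z)$ for all $k$, all unmarked $s$ and all $\|z\|\le\rho$;*

*(iv) at any time, at most $40$ unmarked candidates are living.*

*Proof.* We work with the penalty $1$ and rescale at the end. Let $e$ be the first basis vector, and let $L$ be the square of $\max\{200,\lceil6\sqrt M\rceil\}$. Time runs from $-L$ to $3M+1$, so that $T=L+3M+1$. The marked times are $3,6,\dots,3M$. We choose $\eta>0$ so small that, for all $k$,

$$3\eta\|a_k\|\le0.01,\qquad3\eta^2(|\alpha_k|+1)\le0.01,\qquad200\sqrt L\,\eta\rho\le1.\tag{2.1}$$

*Step 1: the data.* We fix $F_{-L}=0.15$ and define the series by its partial sums:

$$\begin{aligned}S_s&=se/\sqrt L&&(-L\le s\le0),& S_{3k+1}&=e/2&&(0\le k\le M),\\ S_{3k-1}&=3\eta a_k+h_ke&&(1\le k\le M),& S_{3k}&=3\eta a_k&&(1\le k\le M).\end{aligned}$$

The heights $h_k\in[1,1.15]$ are chosen below. For $s\ge0$, the point $S_s$ is within $0.01$ of the segment $[0,1.15e]$. Hence

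$$\|S_s-S_r\|\le1.17\qquad(r,s\ge0).\tag{2.2}$$

In Lemma 2.1(c), the segmentation without changepoint has value $G(s,S_s)$, where

$$G(s,S)=1.15-\frac{\|S+\sqrt Le\|^2}{L+s}=0.15+\frac{s-2\sqrt L\langle S,e\rangle-\|S\|^2}{L+s}.$$

For $-L<s\le0$, we get $G(s,S_s)=0.15-s/L$. For $0\le s\le3M+1$ and $\|S\|\le1.2$, the last fraction has absolute value at most $3M/L+2.4/\sqrt L+2.44/L<0.1$. In this range,

$$0.05\le G(s,S)\le0.25.\tag{2.3}$$

Let $\varphi_k(h)=G(3k-1,3\eta a_k+he)+1-h^2$. By (2.3), $\varphi_k(1)\ge0.05$ and $\varphi_k(1.15)<-0.07$. By (2.1) and continuity, we can choose $h_k\in[1,1.15]$ such that

$$\varphi_k(h_k)=3\eta^2\alpha_k.\tag{2.4}$$

*Step 2: the recursion.* We claim that

$$F_s=G(s,S_s)\ \text{ for unmarked } s>-L,\qquad F_{3k}=3\eta^2\alpha_k\ \text{ for }1\le k\le M.\tag{2.5}$$

With these values, put $E(r,s)=F_r+1-\Delta(r,s)$. We have $E(-L,s)=F_s$ for unmarked $s$, and $E(3k-1,3k)=F_{3k}$ by (2.4). By induction on $s$, the claim follows if $E(r,s)>F_s$ for every other pair $r<s$. There are four cases.

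1. If $-L<r<s\le0$, then $E(r,s)=F_s+1$.

2. If $r=-L$ and $s$ is marked, then $E(r,s)\ge0.05>F_s$.

3. Let $0\le r<s$, where $(r,s)$ is not of the form $(3k-1,3k)$. If $s-r=1$, then $\|S_s-S_r\|\le0.66$. Otherwise (2.2) gives $\Delta(r,s)\le1.17^2/2$. In both situations $\Delta(r,s)<0.69$. Since $F_r\ge-0.01$, we obtain $E(r,s)>0.3>F_s$.

4. Let $-L<r<0<s$. The expression
$$E(r,s)=1.15-\frac rL-\frac{\|S_s-re/\sqrt L\|^2}{s-r}$$
extends to a concave function of the real variable $r\in[-L,0]$, because $(v,d)\mapsto\|v\|^2/d$ is convex for $d>0$. At $r=0$ it exceeds $F_s$ by case 3. At $r=-L$ it equals $G(s,S_s)+1>F_s$. It therefore exceeds $F_s$ on the whole interval.

This proves (2.5), with a unique minimizer at each step. An unmarked time points to $-L$, and the marked time $3k$ points to the unmarked time $3k-1$. This is (i).

*Step 3: the costs near the origin.* By (2.5), $\ell_{3k}(\eta z)=3\eta^2f_k(z)$. Moreover, $F_s\ge0.05$ at unmarked times and $F_s\le0.01$ at marked times. We always have $\|S_s\|\le\sqrt L$ and $|s|\le L$. For $\|x\|\le\eta\rho$, condition (2.1) then gives

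$$|\ell_s(x)-F_s|\le2\sqrt L\|x\|+L\|x\|^2<0.02.$$

On this ball, every marked cost is therefore smaller than every unmarked cost. Dividing the data by $\eta$ and taking the penalty $\eta^{-2}$ gives (ii) and (iii). This rescaling does not affect (i) or (iv).

*Step 4: the unmarked candidates.* We keep the notation used before rescaling. For $-L<r<0$, we have $\ell_r\ge(\ell_{r-1}+\ell_{r+1})/2$, so $r$ is dead from time $r+1$ on.

Now let $r\ge0$ be unmarked and let $t\ge r+38$. There is a marked time $s$ with $r+36\le s\le t$. Lemma 2.1(b) and (2.2) give

$$\min_x(\ell_r-\ell_s)=F_r-F_s-\Delta(r,s)\ge0.04-1.17^2/36>0,$$

so $r$ is dead at time $t$. A living unmarked candidate is thus either $-L$ or one of the last $38$ indices. This proves (iv). ∎

Equation (2.4) may have irrational roots. For complexity statements we use the following version.

**Lemma 2.2.** *Suppose that $\rho$, the coefficients of the $f_k$ and $\delta_0\in(0,1]$ are rational. In polynomial time, one can compute a rational series and penalty satisfying Proposition 2.1 for functions $f_k+\delta_k$, where the $\delta_k$ are constants with $|\delta_k|\le\delta_0$.*

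*Proof.* Take $\eta$ rational of polynomial size. Since $\sqrt L$ is an integer, $\varphi_k$ is a quadratic polynomial with rational coefficients. Bisection gives a rational $h_k\in[1,1.15]$ such that $\varphi_k(h_k)=3\eta^2(\alpha_k+\delta_k)$ with $|\delta_k|\le\delta_0$. By (2.1), this value lies in $[-0.01,0.01]$, and Steps 2 to 4 apply unchanged. ∎

### 2.3 Links between the zones and the geometric problem

We can now answer our question.

**Theorem 2.1.** *For any $\Lambda$ and $V$ in $\mathbb R^n$, there exist a penalty, a series in $\mathbb R^n$ of length $T=O(p+q)$ and a candidate $\tau$ such that*

$$Z_T^\tau=\mathcal I\setminus\mathcal U.$$

*The implied constant is absolute. The optimal segmentation of the series has no changepoint, and that of each prefix has at most one.*

*Proof.* Let $M=p+q+1$ and $k_0=q+1$. We put $f_{k_0}(z)=-k_0\|z\|^2$ and

$$\begin{aligned}f_{k_0-j}(z)&=f_{k_0}(z)+j\,(\|z-\mathbf c_j\|^2-\mathbf R_j^2),&&j=1,\dots,q,\\ f_{k_0+i}(z)&=f_{k_0}(z)-i\,(\|z-c_i\|^2-R_i^2),&&i=1,\dots,p.\end{aligned}$$

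Each $f_k$ has leading term $-k\|z\|^2$, and $f_{k_0}$ is the strict minimum exactly on $\mathcal I\setminus\mathcal U$. We apply Proposition 2.1 with $\rho>\|c_1\|+R_1$ and take $\tau=\tau_{k_0}$. By (ii), $\tau$ beats the other marked candidates exactly on $\mathcal I\setminus\mathcal U$. By (iii), it beats the unmarked ones on all of $B_1$. The last sentence of the theorem is (i). ∎

**Remark 2.1.** The realization of $\mathcal I\setminus\mathcal U$ does not require a penalty comparable to the squared amplitude of the data. If each observation is repeated $\nu$ times and the penalty is multiplied by $\nu$, the new zone $Z_{\nu T}^{\nu\tau}$ equals $Z_T^\tau$.

To see this, let $\ell'_r$ be the new reduced costs, and let $\tilde\ell_r$ interpolate linearly in $r$ between the functions $\tilde\ell_{\nu s}=\nu\ell_s$. The functions $\ell'_r$ and $\tilde\ell_r$ differ by a constant. Lemma 2.1(c) gives $\tilde\ell_r\le\tilde\ell_{r'}+\nu\beta$ for $r'<r$. By induction, Lemma 2.1(b) and (c) then give $\ell'_r\ge\tilde\ell_r$. Equality holds at multiples of $\nu$, by stretching an optimal segmentation. The intermediate candidates thus impose no new constraint.

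For a fixed penalty, pure noise also approximates every configuration, up to scale.

**Corollary 2.1.** *Fix $\beta>0$, and let $y_1,y_2,\dots$ be independent standard Gaussian vectors of $\mathbb R^n$. For any $\Lambda$, $V$ and $\epsilon>0$, there exists $\omega>0$ with the following property. Almost surely, infinitely many zones are of the form $\omega(\mathcal I'\setminus\mathcal U')$, where the centers and radii defining $\mathcal I'$ and $\mathcal U'$ are within $\epsilon$ of those of $\Lambda$ and $V$.*

*Proof.* We multiply the series of Theorem 2.1 by the factor $\omega$ that turns its penalty into $\beta$. The coefficients of the $\ell_s$ depend continuously on the data, and (iii) is a strict inequality on a compact set. Every series close enough to this one therefore has a zone of the required form.

Next, a jump $\|y_{s+1}-y_s\|^2>6\beta$ restarts the recursion. Indeed, for $r<s$, splitting the last segment at $s-1$ gives

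$$\min_xQ_{s+1}^r\ \ge\ m_{s-1}+\tfrac12\|y_{s+1}-y_s\|^2\ >\ m_{s-1}+3\beta\ \ge\ m_{s+1}+\beta=Q_{s+1}^{s+1}.$$

From time $s+1$ on, the candidates $r<s$ affect neither (1.1) nor the other zones. These zones are those of the series starting at $y_{s+1}$.

A block of $T+1$ observations has positive probability of starting with such a jump and ending with a suitable series of length $T$. Disjoint blocks are independent, and the Borel–Cantelli lemma concludes. ∎

## 3 Simplifications

### 3.1 Prefixes without changepoint

The changepoint allowed in the prefixes of Theorem 2.1 is necessary. The following observation is close in spirit to the convex hull rules of [11, 14].

**Proposition 3.1.** *Let $0<\tau<t$, and suppose that $y_1,\dots,y_\tau$ has an optimal segmentation without changepoint. Then the inversion centered at the mean $x_0$ of these observations maps $Z_t^\tau$ onto a convex set.*

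*Proof.* By Lemma 2.1, $\ell_\tau(x_0)=\ell_0(x_0)+\beta\ge\ell_s(x_0)$ for all $s$. Thus $g_s=\ell_s-\ell_\tau$ satisfies $g_s(x_0)\le0$, and $x_0\notin Z_t^\tau$. With $x=x_0+w/\|w\|^2$, we get

$$\|w\|^2g_s(x)=g_s(x_0)\|w\|^2+\langle\nabla g_s(x_0),w\rangle+\tau-s.$$

The right-hand side is concave in $w$. The set where it is positive for all $s\ne\tau$ is therefore convex. The index $s=t$ excludes $w=0$, so this set is the image of $Z_t^\tau$. ∎

The zone $Z_t^0$ is convex and $Z_t^t$ is unbounded. Hence a disconnected set $\mathcal I\setminus\mathcal U$ cannot be a zone unless some prefix has a changepoint.

### 3.2 Few living candidates

We first recall how to test a small number of balls. This is the minimum and maximum criterion of [16], applied after the usual lifting to a paraboloid.

**Lemma 3.1.** *Let $g_j(x)=\alpha_j+\langle v_j,x\rangle+\gamma_j\|x\|^2$, for $j=1,\dots,k$, have rational coefficients, with $\gamma_1<0$. In time $2^k$ times a polynomial, one can decide whether $W=\{g_1>0,\dots,g_k>0\}$ is nonempty. If it is, one finds a point of $W$ with coordinates in a field of degree at most two. Nonemptiness has a certificate of polynomial size.*

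*Proof.* Let $\mathtt P=\{(x,u):\alpha_j+\langle v_j,x\rangle+\gamma_ju>0\text{ for all }j\}$ and $\psi(x,u)=\|x\|^2-u$. Linear programming finds a rational point $o\in\mathtt P$, or shows that $\mathtt P$ and $W$ are empty. As $\mathtt P$ is open and convex, $W$ is nonempty if and only if $\psi$ takes both signs on $\mathtt P$, or equivalently on its closure $\Pi$.

Since $\gamma_1<0$, the function $\psi$ is bounded below on $\Pi$ and tends to $+\infty$ along every ray of $\Pi$. Its minimum is found by convex quadratic programming [8]. If $\Pi$ is unbounded, linear programming gives a ray, and hence a point where $\psi>0$. Otherwise the maximum is attained at a vertex, and we try the at most $2^k$ subsets of constraints.

When both signs occur, we move the two points slightly towards $o$. This gives rational points of $\mathtt P$, of polynomial size, where $\psi$ has opposite signs. They form the certificate. Solving $\psi=0$ on the segment between them gives a point of $W$. ∎

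Algorithm 1 compares each candidate only with candidates already known to be living. This idea comes from Clarkson's method for finding extreme points [2].

**Algorithm 1.** Exact pruning at time $t$.

1. $\mathcal A\gets\{t\}$
2. **for** $\tau=0,\dots,t-1$ **do**
3. &emsp; **while** $\tau\notin\mathcal A$ and $W=\{x:\ell_\tau(x)<\ell_r(x)\text{ for all }r\in\mathcal A\}\ne\emptyset$ **do**
4. &emsp;&emsp; find $x\in W$
5. &emsp;&emsp; add to $\mathcal A$ the index $s\le t$ with the lexicographically smallest triple $(\ell_s(x),\partial_1\ell_s(x),-s)$
6. **return** $\mathcal A$

**Theorem 3.1.** *For a rational series and penalty in any dimension, Algorithm 1 returns the set of living candidates. If there are $K$ of them, it runs in time $2^K$ times a polynomial in the input size.*

*Proof.* The candidate $t$ is living, since $\ell_t$ is the smallest cost at infinity. The index $s$ of line 5 is the unique minimizer of the costs at $x+\theta e$ for small $\theta>0$, so it is living. It is new, because $\ell_s(x)\le\ell_\tau(x)<\ell_r(x)$ for all $r\in\mathcal A$. If the inner loop stops with $\tau\notin\mathcal A$, then $Z_t^\tau\subset W=\emptyset$. This proves correctness.

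There are at most $t+K$ tests, each with at most $K$ constraints. Lemma 3.1 applies because $\ell_t-\ell_\tau$ has a negative leading coefficient. ∎

Fix a constant $A$. If we stop and keep all candidates as soon as $|\mathcal A|>A\log t$, we obtain a polynomial-time rule that is exact whenever $K\le A\log t$. We show next that, under ETH, no single polynomial-time rule works for all $A$, even approximately.

## 4 Lower bounds

### 4.1 Many candidates around one sphere

A *Lagrangian certificate* for $\tau$ at time $t$ is a family of multipliers $\mu_s\ge0$, not all zero, such that

$$\sum_{s\le t,\ s\ne\tau}\mu_s\,(Q_t^s-Q_t^\tau)\le0\quad\text{on }\mathbb R^n.\tag{4.1}$$

It shows that $\tau$ is dead, and it remains valid at later times. A rule is *Lagrangian* if it discards only candidates that have such a certificate. This includes PELT [7], and DUST [17] with any number of constraints.

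**Lemma 4.1.** *Let $v_1,\dots,v_J\in\mathbb Q^n$ and $\mathtt P=\{z:\langle v_j,z\rangle<1\text{ for all }j\}$. Let $R^2>0$ and $\delta\in(0,1/2]$ be rational, and let $D\ge1$ be an integer. In time polynomial in $D$ and in the size of these data, one can build a rational series as in Proposition 2.1, with $M=J+D+2$, and a set $\mathcal D$ of $D$ candidates with the following properties.*

*(a) For each $\tau\in\mathcal D$, there is a nonempty open interval $I\subset(R,\sqrt{R^2+\delta})$ such that*

$$Z_T^\tau=\{z:\ \|z\|\in I,\ z\in\mathtt P_{\|z\|}\},$$

*where the sets $\mathtt P_r$ are convex and satisfy $(1-\delta)\mathtt P\subset\mathtt P_r\subset(1+\delta)\mathtt P$.*

*(b) If $(1+\delta)\mathtt P$ has no point of norm greater than $R$, then at most $J+42$ candidates are living at any time.*

*(c) No member of $\mathcal D$ has a Lagrangian certificate at any time.*

*Proof.* Put $u=\|z\|^2-R^2$ and $\theta=\delta/(3M^2)$. We apply Lemma 2.2, with $\rho=R^2+2$ and $\delta_0=\theta/4$, to

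$$f_j=1-\langle v_j,z\rangle-ju\quad(j\le J),\qquad f_k=\theta k^2-ku\quad(J<k\le M).$$

From now on, these functions include the perturbations $\delta_k$. Let $\mathcal D=\{\tau_k:J+2\le k\le M-1\}$, and fix such an index $k$.

The two inequalities $f_k<f_{k\pm1}$ imply $|u-2\theta k|<3\theta/2$. Hence $0<u<2\theta M\le\delta$ and $\|z\|\le\rho$. At $u=2\theta k$, we have

$$f_l-f_k\ge\theta(l-k)^2-\theta/2>0\qquad(l>J,\ l\ne k).$$

These differences are affine in $u$, so the comparisons with all $l>J$ amount to $\|z\|\in I$ for an interval $I$ as in (a). For $j\le J$ and $0<u<2\theta M$, we have

$$f_j-f_k=1+\xi_j(u)-\langle v_j,z\rangle,\qquad\xi_j(u)=(k-j)u-\theta k^2+\delta_j-\delta_k,\tag{4.2}$$

with $|\xi_j(u)|\le3\theta M^2=\delta$. Requiring (4.2) to be positive for all $j$, with $u=r^2-R^2$ held fixed, defines $\mathtt P_r$. The unmarked candidates play no role by Proposition 2.1(iii). This proves (a).

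Under the assumption of (b), the comparisons with $f_{k\pm1}$ and $f_1,\dots,f_J$ are already incompatible. Thus $\tau_k$ is dead from time $\tau_{k+1}$ on. The living marked candidates are among $\tau_1,\dots,\tau_{J+1}$ and the most recent one. Proposition 2.1(iv) completes the proof of (b).

For (c), take $z$ with $u=2\theta k$. For every $s\ne\tau_k$, the average of $\ell_s-\ell_{\tau_k}$ over the two points $\pm z$ is positive. For $s=\tau_j$ with $j\le J$, this follows from (4.2). For the other indices, both values are positive. This contradicts (4.1). ∎

### 4.2 Lagrangian rules

**Theorem 4.1.** *There are univariate series of arbitrarily large length $T$, with suitable penalties, such that at most $44$ candidates are living at any time, while every Lagrangian rule keeps at least $T/40$ candidates at time $T$.*

*Proof.* We apply Lemma 4.1 with $n=1$, $v_1=2$, $v_2=-2$, $R=1$ and $\delta=1/2$. Then $(1+\delta)\mathtt P=(-3/4,3/4)$, so (b) applies. By (c), no member of $\mathcal D$ is ever discarded. Finally, $T\le40D$ for large $D$. ∎

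Summed over time, the number of stored candidates on these series is $O(T)$ for exact pruning and $\Omega(T^2)$ for any Lagrangian rule.

### 4.3 Polynomial-time rules

We place the solutions of a formula at the vertices of a cube, as in the classical reductions [4, 12]. Let $\Phi$ be a 3-CNF formula in $N\ge3$ variables. We may assume that each clause has three distinct variables, since a shorter clause can be padded in all possible ways without changing the solutions. Assignments are vectors $\sigma\in\{-1,1\}^N$, and a literal is a linear form $\pm z_i$.

Let $\mathtt P$ be defined by $\pm z_i<1$ for all $i$, and by $-(b_1+b_2+b_3)<1$ for each clause with literals $b_1,b_2,b_3$. Every solution of $\Phi$ belongs to the closure of $\mathtt P$. We take

$$R^2=N-\tfrac32,\qquad\delta=\frac1{100N}.\tag{4.3}$$

**Lemma 4.2.** *(a) If $\sigma$ is a solution and $0<r<\sqrt{R^2+\delta}$, then $r\sigma/\sqrt N\in(1-\delta)\mathtt P$.*

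*(b) If $z\in(1+\delta)\mathtt P$ and $\|z\|>R$, then $z$ has at most one zero coordinate. Moreover, every $\sigma$ with $\sigma_iz_i\ge0$ for all $i$ is a solution.*

*Proof.* For (a), we have $r/\sqrt N<\sqrt{1-1/N}<1-\delta$. For (b), let $w=z/(1+\delta)\in\mathtt P$. Then $\|w\|^2>(1-2\delta)R^2$, so

$$\sum_i(1-w_i^2)<1.52.\tag{4.4}$$

All terms are positive, which excludes two zero coordinates. If $\sigma$ violates a clause, its three literals are nonpositive at $w$. Then $-\sum b_l\ge\sum b_l^2>3-1.52>1$, which contradicts $w\in\mathtt P$. ∎

By the sparsification lemma [6], ETH implies that there are $\gamma,C>0$ such that 3-SAT with $N$ variables and at most $CN$ clauses cannot be solved in time $O(2^{\gamma N})$.

**Theorem 4.2.** *The dimension being part of the input, the following statements hold even for rational series whose prefixes have at most one optimal changepoint.*

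*(A) Deciding whether a given candidate is living is NP-complete.*

*(B) Assume $\mathrm P\ne\mathrm{NP}$ and let $\epsilon>0$. For every polynomial-time pruning rule, there are series of arbitrarily large length $T$, with at most $T^\epsilon$ living candidates at any time, on which the rule keeps at least $T/40$ candidates at time $T$.*

*(C) Under ETH, the bound $T^\epsilon$ in (B) can be replaced by $A\log T$, where $A$ depends only on the rule. The dimension is then at most $A\log T$.*

*Proof.* We apply Lemma 4.1 with (4.3), so that $J$ is $2N$ plus the number of clauses. By Lemma 4.2, there are two cases.

- If $\Phi$ is satisfiable, all members of $\mathcal D$ are living at time $T$.
- If not, all are dead at time $T$, and at most $J+42$ candidates are living at any time.

Taking $D=1$ proves the hardness in (A). Membership in NP follows from Lemma 3.1, the last candidate being always living.

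Now fix a polynomial-time rule. We run it on the series and answer "unsatisfiable" exactly when it discards a member of $\mathcal D$. This procedure errs only on unsatisfiable formulas for which the rule keeps all of $\mathcal D$. Its running time is $O((JD)^d)$ for some constant $d$.

For (B), take $D=(J+42)^{\lceil1/\epsilon\rceil+1}$. The procedure runs in polynomial time, so it errs on infinitely many formulas. The corresponding series have at most $J+42\le T^\epsilon$ living candidates. Since $J=o(D)$, we have $D\ge T/40$ for all large enough formulas.

For (C), consider formulas with at most $CN$ clauses, and take $D=2^{\lceil N/b\rceil}$ for an integer $b>d/\gamma$. The procedure runs in time $O(2^{\gamma N})$, so it again errs infinitely often. We still have $J=o(D)$, and now both $N$ and $J+42$ are $O(\log T)$. ∎

## Conclusion

The changepoint recursion puts no restriction on the shape of a zone: every set $\mathcal I\setminus\mathcal U$ occurs, with a series of linear length and at most one changepoint per prefix. The geometric problem of [16] is therefore no more general than the pruning problem that motivated it. In arbitrary dimension, exact pruning is polynomial up to a logarithmic number of living candidates, and under ETH this order cannot be exceeded. Our lower bounds concern worst-case series and penalties chosen with them. How often difficult zones occur under a statistical model with a calibrated penalty is not settled here.

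## Appendix A. Connected components

**Theorem A.1.** *For fixed $n\ge1$, the largest number of connected components of a zone $Z_t^\tau$ with $t\le T$, over all series in $\mathbb R^n$ and all penalties, is $\Theta(T^{\lceil n/2\rceil})$.*

*Proof.* Edelsbrunner and Pach [3] construct $q$ closed balls in $\mathbb R^n$ whose complement has $\Omega(q^{\lceil n/2\rceil})$ bounded components. For $n=1$, disjoint intervals suffice. We let $B_1$ contain these balls and apply Theorem 2.1 with $p=1$. This gives the lower bound.

For the upper bound, lift the zone as in Lemma 3.1. It is homeomorphic to $\mathtt P\cap\{\psi=0\}$, where $\mathtt P\subset\mathbb R^{n+1}$ is an open polyhedron with at most $T$ facets. Choose finitely many points in distinct components, and intersect $\mathtt P$ with an open box containing them. We get a bounded open polytope $\mathtt P'$ with at most $T+2n+2$ facets. It contains a point $o$ with $\psi(o)<0$.

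Let $O=\overline{\mathtt P'}\cap\{\psi>0\}$. For $w\in O$, the convex function $\psi$ has exactly one zero on $[o,w]$, and this zero lies in $\mathtt P'$. This defines a continuous map from $O$ onto $\mathtt P'\cap\{\psi=0\}$.

Moreover, the tangent affine function of $\psi$ at $w$ attains its maximum over $\overline{\mathtt P'}$ at a vertex $v$. As it lies below $\psi$, the segment $[w,v]$ is contained in $O$. Each component of $O$ thus contains a vertex. The number of chosen points is at most the number of vertices, which is $O(T^{\lfloor(n+1)/2\rfloor})$ by the upper bound theorem [10]. ∎

**Theorem A.2.** *When the dimension is part of the input, deciding whether a given zone of a rational series is connected is PSPACE-hard. This holds even if each prefix has at most one optimal changepoint.*

*Proof.* The solution graph of $\Phi$ joins two solutions when they differ in one variable. Deciding whether it is connected is PSPACE-complete for 3-CNF formulas [5]. Let $Z$ be the zone given by Lemma 4.1 with (4.3) and $D=1$. For each assignment $\sigma$, put

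$$Z_\sigma=\{z\in Z:\ \sigma_iz_i\ge0\text{ for all }i\}.$$

These finitely many sets are closed in $Z$ and cover $Z$. By Lemma 4.2, $Z_\sigma$ is nonempty exactly when $\sigma$ is a solution. We show that each of them is connected, and that two of them meet exactly when the solutions are adjacent. The components of $Z$ then correspond to those of the solution graph.

Let $\lambda=1-2\delta$. We use the following fact, which holds because $\mathtt P_r$ is convex and contains $0$:

$$r\in I,\quad x\in\mathtt P_r,\quad\|x\|\ge r\quad\Longrightarrow\quad rx/\|x\|\in Z.\tag{A.1}$$

*Connectedness.* Let $z\in Z_\sigma$, $r=\|z\|$, $w=z/(1+\delta)$ and $d_i=1-w_i^2$. By (4.4) and $r^2<R^2+\delta$, the sum of the $d_i$ lies in $[1.49,1.52]$. Apart from a largest one, the $d_i$ are at most $0.76$ and have sum at least $0.49$. The corresponding coordinates satisfy $|w_i|\ge0.48$. Therefore

$$\sum_i|w_i|-\|w\|^2=\sum_id_i\frac{|w_i|}{1+|w_i|}>0.15,$$

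and

$$\langle z,\lambda\sigma-z\rangle=(1+\delta)\Big(\lambda\sum_i|w_i|-(1+\delta)\|w\|^2\Big)\ge(1+\delta)(0.15-3\delta N)>0.$$

The segment $[z,\lambda\sigma]$ lies in $\mathtt P_r$, and by this inequality all its points have norm at least $r$. By (A.1), its radial projection joins $z$ to $r\sigma/\sqrt N$ inside $Z_\sigma$. The points $r\sigma/\sqrt N$ with $r\in I$ form a segment of $Z_\sigma$, so $Z_\sigma$ is connected.

*Adjacency.* If $Z_\sigma$ meets $Z_{\sigma'}$ with $\sigma\ne\sigma'$, the two solutions are adjacent by Lemma 4.2(b). Conversely, let $\sigma$ and $\sigma'$ be adjacent solutions. The point $x=\lambda(\sigma+\sigma')/2$ belongs to $(1-\delta)\mathtt P$, and

$$\|x\|^2=\lambda^2(N-1)\ge N-1.04>R^2+\delta.$$

By (A.1), its radial projection belongs to $Z_\sigma\cap Z_{\sigma'}$. ∎
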